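# A Sharp Condition for Global Optimality of the Randomly Perturbed Proximal Point Method in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a quasiconvex function, the proximal point method may converge to a critical point that is not a minimizer. We determine how much random perturbation removes this defect. The center of the $k$-th subproblem is displaced uniformly in a ball of radius $\sigma_k\downarrow0$, and the new iterate has to minimize the subproblem only within distance $4\sigma_k$ of itself. The proximal parameters stay between two positive constants. Consider the lower semicontinuous quasiconvex functions on $\mathbb R^n$ with bounded domain whose sublevel sets above the minimum have nonempty interior. We prove that the objective values converge in probability to the global minimum for all these functions if and only if $\sum\sigma_k^2=+\infty$. The convergence is almost sure if also $\sigma_k\log k\to0$. For $\sigma_k$ proportional to $k^{-1/2}$, bounded sublevel sets suffice in place of a bounded domain. For $C^n$ or continuous semialgebraic quasiconvex functions on a convex body, we prove almost sure convergence with arbitrary stationary steps under a similar logarithmic condition. This covers the logarithmic-quadratic method on the nonnegative orthant. Finally, projected stochastic gradient descent with bounded nondegenerate noise and steps $\gamma_k=o(1/\log k)$ almost surely minimizes every $C^n$ quasiconvex function on every convex body if and only if $\sum\gamma_k^2=+\infty$.

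**Keywords:** Proximal point method, quasiconvex functions, global optimality, random perturbations, stochastic gradient method.

## 1 Introduction

This paper is about the gap between critical points and optimal solutions in quasiconvex minimization. Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Convex constraints, such as $x\ge0$, are included in $f$. For convex $f$, problem (1.1) can be solved by the proximal point method of Martinet [14] and Rockafellar [19].

Papa Quiroz and Oliveira [15] extended the method to quasiconvex functions. Their iteration asks only for a stationary point of each subproblem:

$$0\in\widehat\partial\big(f+(\lambda_k/2)\|\cdot-x^{k-1}\|^2\big)(x^k).\tag{1.2}$$

For continuous $f$ with a minimizer and bounded $\{\lambda_k\}$, they proved convergence to a generalized critical point. To reach an optimal solution without further assumptions on $f$, they needed global solutions of the subproblems together with $\lambda_k\to0$, so that the subproblems approach (1.1) itself. They closed by asking for a better condition on the parameters.

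The obstacle is that a quasiconvex function can have plateaus and arbitrarily flat nonoptimal critical points, where (1.2) stalls. Several ways around it are known. Normalized methods, see Kiwiel [12] and Hazan, Levy and Shalev-Shwartz [9], need a nonzero normal to the sublevel set, which the gradient does not supply at such points. Gruntkowska et al. [7] minimize $f$ globally over balls. Lauga, Molinari and Vaiter [13] combine sampling with the rejection of worse points.

It is natural to ask whether noise alone is enough. Under the Robbins–Monro condition [18] of square summable steps, stochastic gradient methods reach critical points of tame functions [5]. They reach minimizers under a coherence assumption that excludes nonoptimal critical points [21]. Noise avoids linearly unstable points [16], but Pemantle [17] showed that it need not avoid one-sided degenerate equilibria. Karatapanis [10] found the threshold for power-law steps at a one-dimensional degeneracy of finite order. Simulated annealing, see Hajek [8] and Gelfand and Mitter [6], treats general finite or smooth landscapes by means of logarithmically slow cooling.

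We study the iteration

$$y^k=x^{k-1}+\sigma_k\xi_k,\qquad 0\in\widehat\partial\big(f+(\lambda_k/2)\|\cdot-y^k\|^2\big)(x^k),\tag{1.3}$$

where the $\xi_k$ are centered random vectors in the unit ball. This is (1.2) solved with residual $\lambda_k\sigma_k\xi_k$. Rockafellar's error criterion would require $\sum\sigma_k<+\infty$, and the Robbins–Monro condition would require $\sum\sigma_k^2<+\infty$. We show that global optimality is governed by the opposite requirement,

$$\sum_{k=1}^{+\infty}\sigma_k^2=+\infty.\tag{1.4}$$

Our results are the following.

- **Lower semicontinuous functions.** Let $f$ be quasiconvex, and let its sublevel sets above the infimum have nonempty interior. Let $\xi_k$ be uniform, $\sigma_k\downarrow0$ and $\{\lambda_k\}$ bounded, and let $x^k$ minimize its subproblem on $B(x^k,4\sigma_k)$. If the domain is bounded, (1.4) gives $f(x^k)\to\min f$ in probability, and almost surely when $\sigma_k\log k\to0$. For $\sigma_k=s/\sqrt k$, almost sure convergence holds whenever the sublevel sets are bounded (Theorem 3.1).

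- **Necessity.** If (1.4) fails and $\inf\lambda_k>0$, there is a $C^\infty$ strictly quasiconvex function on a ball for which the method fails with probability as close to one as desired (Theorem 3.2).

- **Stationary steps.** Let $f$ be quasiconvex and either $C^n$ or continuous and semialgebraic, on a closed convex set with nonempty interior. Assume (1.4) and $(1+\lambda_k)\sigma_k^2\log k\to0$. Then arbitrary stationary steps, with any bounded nondegenerate martingale noise, give $f(x^k)\to\inf f$ on almost every bounded trajectory. The same holds for the logarithmic-quadratic interior method and, in the $C^n$ case, for stochastic gradient descent (Theorem 4.1).

In particular, for stochastic gradient descent with steps $k^{-p}$, $p>0$, global optimality on all smooth quasiconvex problems over convex bodies holds exactly when $p\le1/2$.

The main difficulty is to show that the iterates stay low once they are low. For a general quasiconvex function we have no smoothness and no lower bound on the slope. We use a Poincaré inequality to charge the expected increase of $f$ to the length of the proximal correction $x^k-y^k$, at a price proportional to $\lambda_k\sigma_k$. Convexity of the sublevel sets bounds the total length of these corrections. The absence of energy barriers alone would not be enough: Example 3.2 shows that the conclusion fails for functions whose sublevel sets are merely connected.

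Section 2 collects the basic tools. Section 3 treats lower semicontinuous functions and proves the necessity of (1.4). Section 4 treats stationary, interior and gradient steps. Section 5 discusses the limits of the results.

## 2 Basic Results

### 2.1 Subgradients of Quasiconvex Functions

We write $B(x,r)$ for the closed Euclidean ball, $u_+=\max\{u,0\}$, $f_*=\inf f$ and $S_a=\{x:f(x)\le a\}$. A convex body is a compact convex set with nonempty interior. The function $f$ is quasiconvex if every $S_a$ is convex.

For $x\in\operatorname{dom}f$, the Fréchet subdifferential $\widehat\partial f(x)$ consists of the vectors $g$ with

$$f(q)\ge f(x)+\langle g,q-x\rangle+o(\|q-x\|).$$

If $h$ is $C^1$ near $x$, then $\widehat\partial(f+h)(x)=\widehat\partial f(x)+\nabla h(x)$, see [20, Exercise 8.8]. Thus (1.3) means that $\lambda_k(y^k-x^k)\in\widehat\partial f(x^k)$.

**Assumption A.** $f$ is proper, lower semicontinuous, quasiconvex and bounded from below.

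**Assumption B.** $S_a$ has nonempty interior for every $a>f_*$.

Under Assumption A, Assumption B holds whenever $\operatorname{dom}f$ has nonempty interior and $f$ is continuous relative to it. Part **a** of the next lemma is Theorem 2.4 of [15].

**Lemma 2.1** *Let Assumption A hold and let $g\in\widehat\partial f(x)$.*

**a.** *If $f(q)\le f(x)$, then $\langle g,x-q\rangle\ge0$.*

**b.** *If $B(z,r)\subset S_a$ and $f(x)\ge a$, then $\langle g,x-z\rangle\ge r\|g\|$.*

**Proof.** For $0<t<1$ we have $f(x)\ge f(x+t(q-x))\ge f(x)+t\langle g,q-x\rangle+o(t)$, which gives **a**. For **b**, with $g\ne0$, take $q=z+rg/\|g\|$. ■

Apply the lemma to (1.3) and expand $\|y^k-q\|^2$. This gives

$$\|x^k-q\|^2+\|x^k-y^k\|^2\le\|y^k-q\|^2\quad\text{if } f(q)\le f(x^k),\tag{2.5}$$

$$\|x^k-z\|^2+2r\|x^k-y^k\|\le\|y^k-z\|^2\quad\text{if } B(z,r)\subset S_a,\ f(x^k)\ge a.\tag{2.6}$$

### 2.2 Probabilistic Results

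The parameters $\lambda_k,\sigma_k>0$ and the point $x^0\in\operatorname{dom}f$ are deterministic. The vectors $\xi_k$ and $x^k$ are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E_k$ denotes conditional expectation given $\mathcal F_k$. We always put $y^k=x^{k-1}+\sigma_k\xi_k$ and $t_k=\sum_{j\le k}\sigma_j^2$.

**Assumption C.** $\|\xi_k\|\le1$, $\mathbb E_{k-1}\xi_k=0$, and $\mathbb E_{k-1}\langle\xi_k,v\rangle^2\ge\nu\|v\|^2$ for all $v$, with a constant $\nu>0$.

**Assumption C'.** Given $\mathcal F_{k-1}$, the vector $\xi_k$ is uniform on $B(0,1)$.

Assumption C' implies Assumption C.

The following notation is used throughout. Given $a>f_*$, fix a ball $B(z,r)\subset S_a$. Given also $R>0$, put

$$D=R+\|z\|+r,\qquad \Omega_R=\{\sup_k\|x^k\|\le R\},$$

$$\rho_m=\inf\{k\ge m: f(x^k)\le a\ \text{ or }\ \|x^k\|>R\}.$$

**Lemma 2.2** *Let Assumptions A, B and C hold, and let $\sigma_k\to0$. Suppose that, for all $k$ beyond a deterministic index,*

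$$\|x^k-z\|\le\|y^k-z\|\quad\text{whenever } f(x^{k-1})>a,\ \|x^{k-1}\|\le R,\ f(x^k)>a.\tag{2.7}$$

*Then there is a constant $M$ such that $\mathbb E_m(t_{\rho_m}-t_m)\le M$ for all large $m$. If (1.4) holds, then almost surely on $\Omega_R$ we have $f(x^k)\le a$ for infinitely many $k$.*

**Proof.** We use Hopf's barrier function $V(x)=\exp(-\theta\|x-z\|^2)$ with $\theta=1/(\nu r^2)$. Its third derivatives are bounded, and

$$\nabla^2V(x)=V(x)\big(4\theta^2(x-z)(x-z)^T-2\theta I\big).$$

Suppose that $f(x^{k-1})>a$ and $\|x^{k-1}\|\le R$. Then $r\le\|x^{k-1}-z\|\le D$. By Taylor's formula, for large $k$,

$$\mathbb E_{k-1}V(y^k)-V(x^{k-1})\ge\sigma_k^2V(x^{k-1})(2\theta^2\nu r^2-\theta)-O(\sigma_k^3)\ge c\sigma_k^2,$$

where $c=\theta e^{-\theta D^2}/2$.

Let $Z_k=V(x^k)$ if $f(x^k)>a$, and $Z_k=1$ otherwise. For large $m$ and $m<k\le\rho_m$, we have $Z_k\ge V(y^k)$ by (2.7). Hence $\mathbb E_{k-1}Z_k\ge Z_{k-1}+c\sigma_k^2$. Since $0\le Z_k\le1$, summation gives the first claim with $M=1/c$. Under (1.4), it follows that $\rho_m<+\infty$ almost surely for all large $m$, which gives the second claim. ■

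The next result is the discrete form of Khasminskii's lemma [11].

**Lemma 2.3** *Let $\alpha_k\ge0$, $k\ge m$, be adapted. Suppose that $\mathbb E_i\sum_{k\ge i}\alpha_k\le\beta$ for all $i\ge m$, with a constant $\beta>0$. Then $\mathbb P(\sum_k\alpha_k>\delta)\le2e^{-\delta/(2\beta)}$ for all $\delta>0$.*

**Proof.** We have $(\sum\alpha_k)^p\le p!\sum_{i_1\le\dots\le i_p}\alpha_{i_1}\cdots\alpha_{i_p}$. Successive conditioning gives $\mathbb E(\sum\alpha_k)^p\le p!\beta^p$. Thus $\mathbb E\exp(\sum\alpha_k/(2\beta))\le2$, and Markov's inequality applies. ■

## 3 Perturbed Proximal Method for Lower Semicontinuous Functions

Put $\varphi_k=f+(\lambda_k/2)\|\cdot-y^k\|^2$. We call $x^k\in\operatorname{dom}f$ a *local step* if

$$\varphi_k(x^k)\le\varphi_k(x)\quad\text{for all }x\in B(x^k,4\sigma_k).\tag{3.8}$$

The method of this section draws $\xi_k$, forms $y^k$, and takes any local step. It has no acceptance test, so $f(x^k)$ may increase.

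**Remark 3.1** *Every local step satisfies (1.3). Under Assumption A, global minimizers of $\varphi_k$ exist and are local steps. If $f+(\lambda_k/2)\|\cdot\|^2$ is convex, then (1.3) and (3.8) are equivalent.*

### 3.1 Convergence Results

Fix $a$ and $R$, and define

$$Q(x)=\begin{cases}\|x-z\|^2,&f(x)>a,\\0,&f(x)\le a,\end{cases}\qquad K=\frac3r\Big(\frac{2D}r\Big)^n.$$

The following estimate is the key step.

**Proposition 3.1** *Let Assumptions A, B and C' hold, and let $x^k$ be a local step. Then*

$$f(x^k)\le f(x^{k-1})+\lambda_k\sigma_k^2/2.\tag{3.9}$$

*If moreover $\sigma_k\le r/4$, $f(x^{k-1})>a$ and $\|x^{k-1}\|\le R$, then*

$$\mathbb E_{k-1}\big(f(x^k)-f(x^{k-1})\big)_+\le K\lambda_k\sigma_k\big(Q(x^{k-1})+\sigma_k^2-\mathbb E_{k-1}Q(x^k)\big).\tag{3.10}$$

**Proof.** Write $p=x^{k-1}$, $x=x^k$, $y=y^k$, $\lambda=\lambda_k$, $\sigma=\sigma_k$ and $B=B(p,\sigma)$. For $v\in B$ define

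$$e(v)=\min_{q\in B(p,2\sigma)}\{f(q)+(\lambda/2)\|q-v\|^2\},\qquad u(v)=(e(v)-f(p))_+.$$

The minimum is attained, and both functions are Lipschitz on $B$. The choice $q=p$ gives $u\le\lambda\sigma^2/2$.

Suppose that $e$ is differentiable at an interior point $v$ and that $q$ attains the minimum. Then $f(q)+(\lambda/2)\|q-\cdot\|^2$ touches $e$ from above at $v$. Hence

$$\nabla e(v)=\lambda(v-q),\qquad\|\nabla e(v)\|\le3\lambda\sigma.\tag{3.11}$$

*Step 1: comparison with $u$.* If $\|x-y\|\le\sigma$, then $x\in B(p,2\sigma)\subset B(x,4\sigma)$. By (3.8), $x$ attains the minimum defining $e(y)$, and in particular $f(x)\le e(y)$. If $\|x-y\|>\sigma$, then $f(x)<f(p)$, because otherwise (2.5) with $q=p$ would give $\|x-y\|\le\sigma$. In both cases,

$$(f(x)-f(p))_+\le u(y).\tag{3.12}$$

This proves (3.9). Given $\mathcal F_{k-1}$, the point $y$ is uniform on $B$. So the same two cases, Rademacher's theorem and (3.11) give, almost surely,

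$$\|\nabla u(y)\|\le3\lambda\min\{\|x-y\|,\sigma\}.$$

*Step 2: the gradient of $u$ is paid for by $Q$.* Now assume the hypotheses of (3.10). If $f(x)>a$, then (2.6) gives $\|y-z\|^2-Q(x)\ge2r\|x-y\|$. If $f(x)\le a$, we use $\|p-z\|>r$ and $\sigma\le r/4$ to get $\|y-z\|^2-Q(x)\ge(r-\sigma)^2\ge2r\sigma$. Therefore

$$\|\nabla u(y)\|\le\frac{3\lambda}{2r}\big(\|y-z\|^2-Q(x)\big).\tag{3.13}$$

*Step 3: a Poincaré inequality.* The ball $B'=p+(\sigma/D)(B(z,r)-p)$ lies in $B$. By quasiconvexity it also lies in $S_{f(p)}$. Since $e\le f$ on $B$, the function $u$ vanishes on $B'$. Writing $|\cdot|$ for volume, we obtain

$$\begin{aligned}|B'|\int_Bu&\le\int_B\int_B|u(v)-u(w)|\,dv\,dw\\&\le2\sigma\int_0^1\int_B\int_B\|\nabla u(tv+(1-t)w)\|\,dv\,dw\,dt\le2^{n+1}\sigma|B|\int_B\|\nabla u\|.\end{aligned}$$

The last inequality follows by changing variables in $v$ when $t\ge1/2$, and in $w$ when $t<1/2$. As $|B'|/|B|=(r/D)^n$,

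$$\mathbb E_{k-1}u(y)\le2\sigma(2D/r)^n\,\mathbb E_{k-1}\|\nabla u(y)\|.$$

Combining this with (3.12), (3.13) and $\mathbb E_{k-1}\|y-z\|^2\le Q(p)+\sigma^2$ gives (3.10). ■

Next we bound the total rise of $f$ during one excursion outside $S_a$. For $m\le N\le+\infty$, let

$$W_{m,N}=\sum_{m<k\le\rho_m\wedge N}\big(f(x^k)-f(x^{k-1})\big)_+,\qquad\varepsilon_m=\sup_{k\ge m}\lambda_k\sigma_k.$$

**Proposition 3.2** *Let Assumptions A, B and C' hold, and let all steps be local. Suppose that $\varepsilon_m<+\infty$, that $\sigma_k\le\min\{1,r/4\}$ for $k\ge m$, and that $\mathbb E_i(t_{\rho_i\wedge N}-t_i)\le M$ for $m\le i<N$. Then*

$$\mathbb P(W_{m,N}>\delta)\le2e^{-\delta/(2\beta)},\qquad\beta=\varepsilon_m\big(1+K(D^2+M)\big).$$

**Proof.** Let $\alpha_k$ be the $k$-th term of $W_{m,N}$, with $\alpha_k=0$ outside the range of summation. By (3.9), $\alpha_k\le\varepsilon_m$.

The event $\{m<k\le\rho_m\wedge N\}$ belongs to $\mathcal F_{k-1}$, and (3.10) holds on it. The right side of (3.10) is nonnegative, so $\lambda_k\sigma_k$ may be replaced by $\varepsilon_m$. On $\{m\le i<\rho_m\wedge N\}$ we have $\rho_i=\rho_m$ and $Q(x^i)\le D^2$. Since $Q\ge0$, telescoping gives

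$$\mathbb E_i\sum_{k>i}\alpha_k\le K\varepsilon_m(D^2+M).$$

If $i\ge\rho_m\wedge N$, this sum is zero. The result follows from Lemma 2.3. ■

**Theorem 3.1** *Let Assumptions A, B and C' hold, and let all steps be local. Suppose that $\sigma_k\to0$ and $\sum\sigma_k^2=+\infty$.*

**a.** *If $\lambda_k\sigma_k\log k\to0$, then $f(x^k)\to f_*$ almost surely on the event that $\{x^k\}$ is bounded.*

**b.** *If $\operatorname{dom}f$ and $\{\lambda_k\}$ are bounded and $\{\sigma_k\}$ is nonincreasing, then $f(x^k)\to f_*$ in probability.*

**c.** *If all sublevel sets of $f$ are bounded, $\{\lambda_k\}$ is bounded and $\sigma_k=s/\sqrt k$ with $s>0$, then almost surely $\{x^k\}$ is bounded and $f(x^k)\to f_*$.*

**Proof.** Fix $a>f_*$ and $\delta>0$. By (2.6), Lemma 2.2 applies for every $R$. So for fixed $R$, Proposition 3.2 gives a constant $c>0$ such that

$$\mathbb P(W_{m,\infty}>\delta)\le2e^{-c/\varepsilon_m}\quad\text{for all large }m.\tag{3.14}$$

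We also use a pathwise bound. Suppose that $m\le k\le N$, $\sigma_m\le1$, and $x^m,\dots,x^k\in B(0,R)\setminus S_a$. By the definition of $W_{m,N}$ and (3.9),

$$f(x^k)\le f(x^m)+W_{m,N},\qquad\text{and}\qquad f(x^m)\le a+\varepsilon_m\ \text{ if }x^{m-1}\in S_a.\tag{3.15}$$

**a.** Here $\varepsilon_m\log m\to0$, so the bounds (3.14) are summable. By the Borel–Cantelli lemma, almost surely $W_{m,\infty}\le\delta$ for all large $m$. On $\Omega_R$ the sequence visits $S_a$ infinitely often. For $x^k\notin S_a$, apply (3.15) with $m-1$ equal to the last visit before $k$. This gives $\limsup f(x^k)\le a+\delta$. Now let $\delta\downarrow0$, $a\downarrow f_*$ and $R\uparrow+\infty$ along sequences.

**b.** Take $R$ with $\operatorname{dom}f\subset B(0,R)$, and let $\bar\lambda=\sup\lambda_k$. Then $\varepsilon_m\le\bar\lambda\sigma_m$. Fix $L>0$. For large $k$, let $i$ be the largest index with $t_k-t_i\ge L$. Then $i\to+\infty$ as $k\to+\infty$, and $t_k-t_i\le L+1$.

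By Lemma 2.2, $\mathbb P(\rho_i>k)\le M/L$. Suppose that $\rho_i\le k$ and $f(x^k)>a+2\delta$. For large $k$, (3.15) then forces $W_{m,\infty}>\delta$ for some $i<m\le k$. Hence

$$\begin{aligned}\mathbb P(f(x^k)>a+2\delta)&\le\frac ML+2\sum_{i<m\le k}e^{-c/(\bar\lambda\sigma_m)}\\&\le\frac ML+2(L+1)\sup_{m>i}\sigma_m^{-2}e^{-c/(\bar\lambda\sigma_m)}.\end{aligned}$$

The supremum tends to zero as $k\to+\infty$. Since $L$, $a$ and $\delta$ are arbitrary, **b** follows.

**c.** By **a**, it suffices to prove boundedness. The function $f$ has a minimizer $x^*$. By (2.5), the sequence $\|x^k-x^*\|^2+t_N-t_k$, $k\le N$, is a nonnegative supermartingale. Since $t_{2^j}=O(j)$, the maximal inequality gives

$$\mathbb P\Big(\max_{k\le2^j}\|x^k-x^*\|^2>j^3\Big)=O(j^{-2}).$$

So almost surely, for all large $j$, we have $\|x^k\|\le j^2$ for every $k\le2^j$.

Keep $a,z,r$ fixed. Apply Proposition 3.2 with $R=j^2$, $N=2^j$ and $2^{j-1}\le m\le2^j$. We may take $M=s^2$, because $t_N-t_m\le s^2$. The resulting constants $\beta$ are at most some $\beta_j=O(j^{2n+4}2^{-j/2})$. Thus $\mathbb P(W_{m,2^j}>4j\beta_j)\le2e^{-2j}$, and these bounds are summable over all the pairs $(j,m)$.

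By (3.15), almost surely, for all large $j$ and all $2^{j-1}\le k\le2^j$,

$$\max\{f(x^k),a\}\le\max\{f(x^{2^{j-1}}),a\}+(4j+1)\beta_j.$$

As $\sum j\beta_j<+\infty$, the sequence $\{f(x^k)\}$ is bounded above. Hence $\{x^k\}$ lies in a sublevel set, which is bounded. ■

**Remark 3.2** *If $\{x^k\}$ is bounded and $f(x^k)\to f_*$, lower semicontinuity shows that every cluster point is a global minimizer. If the minimizer is unique, the whole sequence converges to it.*

### 3.2 Necessity of the Condition

The next theorem also covers the projected gradient iteration

$$x^k=P_C\big(y^k-\nabla f(x^{k-1})/\lambda_k\big),\qquad C=\operatorname{dom}f.\tag{3.16}$$

In this theorem we allow $\sigma_k=0$, so the unperturbed method (1.2) is included.

**Theorem 3.2** *Let $n\ge1$, $\sum\sigma_k^2<+\infty$, $\underline\lambda=\inf\lambda_k>0$ and $0<\eta<1$. There are $R>0$ and a $C^\infty$ function $f$ on $C=B(0,4R)$, strictly increasing in $\|x\|$, with the following properties. Every subproblem $\varphi_k$ is strongly convex. Under Assumption C, for every $x^0\in C$ with $\|x^0\|\ge2R$, each of the iterations (1.3) and (3.16) satisfies*

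$$\mathbb P(\|x^k\|>R\text{ for all }k)\ge1-\eta.$$

**Proof.** Let $A=\sum\sigma_k^2$. Choose $R$ with $128A/R^2\le\eta$, and put $R_j=2^{-j}R$. Choose $0=k_0<k_1<\dots$ with $\sum_{k>k_j}\sigma_k^2\le8^{-j}A$. Define $c_j>0$ by

$$c_j\sum_{k_j<k\le k_{j+1}}1/\lambda_k=R_j/4.$$

*The function.* Let $\chi_i\ge0$ be a smooth function on $\mathbb R$, bounded together with each of its derivatives, whose zero set is $[R^2,(R+2R_i)^2]$. On $C$ put

$$f(x)=\phi(\|x\|),\qquad\phi(t)=\int_0^{t^2}\sum_{i\ge0}a_i\chi_i(w)\,dw,\qquad a_i>0.$$

On $[R,R+2R_j]$ only the terms with $i>j$ contribute to $\phi'$. So if the $a_i$ are small enough and decrease fast enough, then $f$ is $C^\infty$, $\|\nabla^2f\|\le\underline\lambda/2$ on $C$, and

$$0\le\phi'\le c_j\quad\text{on }[R,R+2R_j],\qquad j\ge0.$$

Also $\phi'(t)>0$ for $t\ne0,R$. The subproblems are strongly convex, and the maps $t\mapsto t\pm\phi'(t)/\lambda_k$ are strictly increasing on $[0,4R]$.

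*The noise.* Let $\omega^k=x^k/\|x^k\|$, or a fixed unit vector if $x^k=0$. Put $\zeta_k=\sigma_k\langle\omega^{k-1},\xi_k\rangle$. By Doob's inequality,

$$\mathbb P\Big(\max_{k_j<l\le k_{j+1}}\Big|\sum_{k_j<k\le l}\zeta_k\Big|>R_j/8\Big)\le64\cdot2^{-j}A/R^2.$$

So with probability at least $1-\eta$, for every $j$, all sums of consecutive $\zeta_k$ within $(k_j,k_{j+1}]$ have modulus at most $R_j/4$. We work on this event.

*The induction.* Suppose that $\|x^{k_j}\|\ge R+R_j$, as is true for $j=0$. Define

$$v_{k_j}=R_j,\qquad v_k=\min\{v_{k-1},R_j\}+\zeta_k-c_j/\lambda_k\quad(k_j<k\le k_{j+1}).$$

Unrolling the recursion gives

$$v_k=R_j+\min_{k_j\le i<k}\sum_{l=i+1}^k(\zeta_l-c_j/\lambda_l)\in[R_j/2,\,5R_j/4].$$

We claim that $\|x^k\|\ge R+v_k$. Assume this for $k-1$. The claim is clear if $\|x^k\|=4R$, so suppose that $\|x^k\|<4R$. For (1.3),

$$\|x^k\|+\frac{\phi'(\|x^k\|)}{\lambda_k}=\|y^k\|\ge\|x^{k-1}\|+\zeta_k\ge R+v_k+\frac{\phi'(R+v_k)}{\lambda_k},$$

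and the claim follows by monotonicity. For (3.16), the projection is inactive. Taking the component along $\omega^{k-1}$ and using monotonicity gives

$$\|x^k\|\ge\|x^{k-1}\|-\frac{\phi'(\|x^{k-1}\|)}{\lambda_k}+\zeta_k\ge R+\min\{v_{k-1},R_j\}-\frac{c_j}{\lambda_k}+\zeta_k=R+v_k.$$

Thus $\|x^k\|\ge R+R_{j+1}$ for all $k_j<k\le k_{j+1}$, which completes the induction on $j$. ■

Theorems 3.1 **b** and 3.2 together give the characterization.

**Corollary 3.1** *Let $0<\inf\lambda_k\le\sup\lambda_k<+\infty$, let $\sigma_k\downarrow0$, and let Assumption C' hold. The following are equivalent.*

**i.** $\sum\sigma_k^2=+\infty$.

**ii.** *For every $f$ with bounded domain satisfying Assumptions A and B, every $x^0\in\operatorname{dom}f$ and every adapted choice of local steps, $f(x^k)\to\min f$ in probability.*

### 3.3 Two Examples

**Example 3.1** For general $f$, condition (3.8) cannot be weakened to local minimality with an unspecified radius.

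Let $F$ be the Cantor function and let $f(x)=F(\min\{|x|,1\})$ on $C=[-2,2]$. This function is continuous and quasiconvex. Under Assumption C', it is almost surely constant near $x^k=P_C(y^k)$, so this point is a local minimizer of $\varphi_k$.

Let $\sigma_k\to0$ and assume (1.4). For large $k$, the sequence $(x^k)^2-t_k/3$ is a martingale until $x^k$ leaves $(-1,1)$. By optional stopping, each such exit time is almost surely finite. Hence $\limsup f(x^k)=1$, whereas $f_*=0$.

**Example 3.2** Convexity of the sublevel sets cannot be weakened to connectedness, even with global steps.

Write $x=(v,w)\in\mathbb R^4\times\mathbb R$, and on $C=[-1,1]^5$ let

$$f(v,w)=\min\{w_+,\|v\|\}-(w-1/2)_+.$$

The function does not increase if we first move $v$ straight to $0$ and then raise $w$ to $1$. So every sublevel set is connected, and $f_*=-1/2$. Take Assumption C', $\lambda_k=8$, $\sigma_k=s/\sqrt k$ with small $s$, and $x^0=(v^0,0)$ with $\|v^0\|=1$. Let $H=C\cap\{w\le0\}$, where $f=0$.

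Suppose that $x^{k-1}\in H$ and $\|v^{k-1}\|\ge4\sigma_k$. Then $\varphi_k(x^{k-1})\le4\sigma_k^2$. Points with $w>1/2$ have a larger value of $\varphi_k$, and $f\ge0$ elsewhere. So all global minimizers of $\varphi_k$ lie in $C\cap B(y^k,\sigma_k)$, where $f=w_+$. Since $8\sigma_k\le1$, the global step is $x^k=P_H(y^k)$.

Let $U\ge0$ be smooth on $\mathbb R^4\setminus\{0\}$, equal to $1/\|v\|$ for $\|v\|\le1/4$ and to $0$ for $\|v\|\ge1/2$. Projection onto $[-1,1]^4$ does not change $U$. Near the origin, the Laplacian of $U$ is $-\|v\|^{-3}$ and its third derivatives are $O(\|v\|^{-4})$. By Taylor's formula, there are constants $L\ge4$ and $L'$, independent of small $s$, such that

$$\mathbb E_{k-1}U(v^k)\le U(v^{k-1})+L'\sigma_k^2\quad\text{if }x^{k-1}\in H,\ \|v^{k-1}\|\ge L\sigma_k.$$

Let $\tau$ be the first $k$ with $\|v^k\|<L\sigma_{k+1}$. Then $\mathbb E\,U(v^{\tau\wedge N})\le L't_N$, so

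$$\mathbb P(2^{j-1}\le\tau<2^j)\le LL'\sigma_{2^{j-1}}t_{2^j}=O(s^3j2^{-j/2}).$$

Therefore, with probability $1-O(s^3)$, we have $f(x^k)=0$ for every $k$.

## 4 Stationary Steps, the Nonnegative Orthant and Stochastic Gradients

For more regular functions we can drop (3.8), use general noise, and allow residuals $\lambda_k\sigma_k\xi_k$ that do not tend to zero.

**Assumption D.** $C=\operatorname{dom}f$ is closed and has nonempty interior. On $C$, either $f$ is the restriction of a $C^n$ function on $\mathbb R^n$, or $f$ is continuous and semialgebraic.

Assumptions A and D imply Assumption B.

### 4.1 The Methods

We consider three methods.

**(P)** The iteration (1.3), with any adapted choice of stationary points.

**(I)** The interior method, for $C\subset\mathbb R^n_+$. Put $\hat y_i^k=\max\{y_i^k,\sigma_k^2\}$, and choose $x^k\in\mathbb R^n_{++}$ with

$$0\in\widehat\partial\big(f+\lambda_kd(\cdot,\hat y^k)\big)(x^k).$$

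Here $d$ is a proximal distance whose induced distance, in the sense of Auslender and Teboulle [1], is a multiple of the squared Euclidean distance. Precisely, we use that $d(\cdot,v)$ is $C^1$ on $\mathbb R^n_{++}$ and that, for some $\kappa>0$,

$$\langle q-u,\nabla_1d(u,v)\rangle\le\kappa\big(\|q-v\|^2-\|q-u\|^2\big)\quad\text{for }u,v\in\mathbb R^n_{++},\ q\in\mathbb R^n_+.\tag{4.17}$$

The logarithmic-quadratic distance of [2],

$$d(u,v)=\sum_i\big[(u_i-v_i)^2+v_i^2\log(v_i/u_i)+u_iv_i-v_i^2\big],$$

satisfies (4.17) with $\kappa=3/2$.

**(G)** The iteration (3.16), in the $C^n$ case, with $\sigma_k=s/\lambda_k$ for a constant $s>0$. This is projected stochastic gradient descent with steps $\gamma_k=1/\lambda_k$ and gradient estimates $\nabla f(x^{k-1})-s\xi_k$.

### 4.2 Convergence Results

Let $\Delta(x)=\operatorname{dist}(x,S_a)$.

**Lemma 4.1** *Let Assumptions A, C and D hold, let $\sigma_k\to0$, and fix $a$ and $R$. There are $c_1,c_2>0$ such that, for all $k$ beyond a deterministic index,*

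$$\|x^k-z\|^2\le\|y^k-z\|^2-c_1\|g^k\|/\lambda_k,\qquad\Delta(x^k)^2\le\Delta(y^k)^2+c_2\sigma_k^2.\tag{4.18}$$

*For (P) and (I), this holds with some $g^k\in\widehat\partial f(x^k)$ whenever $f(x^k)>a$. For (G), it holds with $g^k=\nabla f(x^{k-1})\in\widehat\partial f(x^{k-1})$ whenever $f(x^{k-1})>a$ and $\|x^{k-1}\|\le R$.*

**Proof.** For (P), use (2.6), and (2.5) with $q=P_{S_a}(y^k)$.

For (I), let $g^k=-\lambda_k\nabla_1d(x^k,\hat y^k)$. By (4.17), for $q\in C$,

$$\|x^k-q\|^2\le\|\hat y^k-q\|^2-\langle g^k,x^k-q\rangle/(\kappa\lambda_k).$$

Checking each coordinate gives $\|\hat y^k-q\|^2\le\|y^k-q\|^2+n\sigma_k^4$. The last term can be omitted if all $q_i\ge\sigma_k^2$, as is true for $q=z$ and large $k$. Now apply Lemma 2.1 with $q=z$ and with $q=P_{S_a}(y^k)$.

For (G), let $G$ bound $\|\nabla f\|$ on $B(0,R)$. The projection is nonexpansive, so for $q\in C$,

$$\|x^k-q\|^2\le\|y^k-q\|^2-\frac2{\lambda_k}\langle g^k,x^{k-1}-q\rangle+\frac{\|g^k\|}{\lambda_k}\Big(2\sigma_k+\frac G{\lambda_k}\Big).$$

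Since $1/\lambda_k=\sigma_k/s\to0$, the same two choices of $q$ give (4.18). ■

**Lemma 4.2** *Let Assumptions A and D hold. For all $R,\delta>0$ there are $f_*<a<b<f_*+\delta$ and $\mu>0$ such that $\|g\|\ge\mu$ whenever $\|x\|\le R$, $a\le f(x)\le b$ and $g\in\widehat\partial f(x)$.*

**Proof.** In the $C^n$ case, the values of $f$ at the zeros of $\nabla f$ in $C\cap B(0,R)$ form a compact set, which is null by Sard's theorem. Choose $[a,b]$ disjoint from it. By compactness, $\|\nabla f(x)\|\ge\mu_0>0$ at the points in question. Each $g\in\widehat\partial f(x)$ is the sum of $\nabla f(x)$ and a normal vector to $C$ at $x$. By Lemma 2.1,

$$D\|g\|\ge\langle g,x-z\rangle\ge\langle\nabla f(x),x-z\rangle\ge r\mu_0.$$

A lower semicontinuous semialgebraic function has finitely many Clarke critical values [4]. Choose $[a,b]$ free of them. If no $\mu$ existed, compactness and continuity would give a point $x$ with $a\le f(x)\le b$ at which $0$ is a limiting subgradient. Such a point is Clarke critical, which is a contradiction. ■

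The next proof combines Lemma 2.2 with a trapping estimate of a type familiar in stochastic approximation, see Benaïm [3].

**Theorem 4.1** *Let Assumptions A, C and D hold. Suppose that*

$$\sum\sigma_k^2=+\infty,\qquad(1+\lambda_k)\sigma_k^2\log k\to0.$$

*Then for each of the methods (P), (I) and (G), $f(x^k)\to f_*$ almost surely on the event that $\{x^k\}$ is bounded.*

**Proof.** Fix $R,\delta>0$, and take $a,b,\mu$ from Lemma 4.2. By continuity and compactness, there is $0<h\le D^2$ such that $f(x)<b$ whenever $x\in C\cap B(0,R)$ and $\Delta(x)^2\le5h$. Define

$$\psi(x)=\Delta(x)^2+(h/D^2)\|x-z\|^2.$$

For $x\in C\cap B(0,R)$ we have

$$f(x)\le a\ \Rightarrow\ \psi(x)\le h,\qquad\psi(x)\le5h\ \Rightarrow\ f(x)<b.\tag{4.19}$$

For such $x$ we also have $\|\nabla\psi(x)\|\le4D$ and $\psi(x+v)\le\psi(x)+\langle\nabla\psi(x),v\rangle+2\|v\|^2$ for all $v$.

Put $\zeta_k=\sigma_k\langle\nabla\psi(x^{k-1}),\xi_k\rangle$ if $\|x^{k-1}\|\le R$, and $\zeta_k=0$ otherwise. These are martingale differences with $|\zeta_k|\le4D\sigma_k$.

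*Two pathwise estimates.* On $\Omega_R$, for large $k$,

$$\psi(x^k)\le\psi(x^{k-1})+h.\tag{4.20}$$

For (P) and (I), this follows from (4.19) if $f(x^k)\le a$, and from (4.18) otherwise. For (G), it follows from $\|x^k-x^{k-1}\|=O(\sigma_k)$.

Let $c_3=\frac12\min\{h,\,c_1\mu h/D^2\}$. We claim that on $\Omega_R$, for large $k$,

$$\psi(x^k)\le\psi(x^{k-1})+\zeta_k-\frac{c_3}{1+\lambda_k}\quad\text{if }2h\le\psi(x^{k-1})\le4h.\tag{4.21}$$

If $f(x^k)\le a$, then $\psi$ drops by at least $h$, while $|\zeta_k|\le h/2$. Otherwise (4.19) and (4.20) place both $f(x^{k-1})$ and $f(x^k)$ in $(a,b)$. Thus $\|g^k\|\ge\mu$, and (4.18) gives

$$\psi(x^k)\le\psi(x^{k-1})+\zeta_k+(c_2+2)\sigma_k^2-2c_3/\lambda_k.$$

Since $(1+\lambda_k)\sigma_k^2\to0$, this proves (4.21).

*A bound on the noise.* Let $T_i=\sup_{k>i}(1+\lambda_k)\sigma_k^2$ and $\theta_i=c_3/(8D^2T_i)$. Define

$$Y_{i,j}=\sum_{k=i+1}^j\Big(\zeta_k-\frac{c_3}{1+\lambda_k}\Big).$$

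For $k>i$, Hoeffding's lemma gives

$$\mathbb E_{k-1}e^{\theta_i\zeta_k}\le e^{8\theta_i^2D^2\sigma_k^2}\le e^{\theta_ic_3/(1+\lambda_k)}.$$

So $e^{\theta_iY_{i,j}}$ is a supermartingale in $j$, and $\mathbb P(\sup_jY_{i,j}>h)\le e^{-\theta_ih}$. These bounds are summable because $T_i\log i\to0$. Hence almost surely $\sup_jY_{i,j}\le h$ for all large $i$.

*Conclusion.* Lemma 4.1 implies (2.7). By Lemma 2.2 and (4.19), almost surely on $\Omega_R$ there are arbitrarily large $m$ with $\psi(x^m)\le h$. Fix such an $m$ beyond all the preceding thresholds.

Suppose that there is a first $j>m$ with $\psi(x^j)>4h$. Let $i-1$ be the last index before $j$ with $\psi(x^{i-1})<2h$. By (4.20), $\psi(x^i)\le3h$, so $i<j$. Summing (4.21) over $i<k\le j$ gives $\psi(x^j)\le3h+Y_{i,j}\le4h$, a contradiction.

Hence $f(x^k)<b<f_*+\delta$ for all $k\ge m$. Let $\delta\downarrow0$ and $R\uparrow+\infty$ along sequences. ■

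**Corollary 4.1** *Let Assumption C hold, let $s>0$, and let $\gamma_k>0$ satisfy $\gamma_k\log k\to0$. Consider either of the iterations*

$$x^k=P_C\big(x^{k-1}-\gamma_k(\nabla f(x^{k-1})-s\xi_k)\big),\qquad s\xi_k\in\widehat\partial f(x^k)+(x^k-x^{k-1})/\gamma_k,$$

*where $f=+\infty$ outside $C$. The following are equivalent.*

**i.** $\sum\gamma_k^2=+\infty$.

**ii.** *For every convex body $C$, every $C^n$ function $f$ that is quasiconvex on $C$, and every $x^0\in C$, each adapted sequence of iterates satisfies $f(x^k)\to\min_Cf$ almost surely.*

**Proof.** Apply Theorems 4.1 and 3.2 with $\lambda_k=1/\gamma_k$ and $\sigma_k=s\gamma_k$. ■

## 5 Conclusion and Discussion

The question raised in [15] has a sharp answer once the proximal centers are randomly perturbed. In the setting of Corollary 3.1, constant proximal parameters and minimization over vanishing neighborhoods give global optimality exactly when $\sum\sigma_k^2=+\infty$. In the setting of Corollary 4.1, where the noise in the residual has a fixed size, the condition becomes $\sum\lambda_k^{-2}=+\infty$. This is the negation of the Robbins–Monro square summability condition.

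The results are asymptotic. Our constants grow at least exponentially with the dimension, and we claim no polynomial complexity bound. On unbounded domains, boundedness of the iterates is proved only in Theorem 3.1 **c** and is otherwise a hypothesis. On the orthant we have treated only distances satisfying (4.17), so general Bregman distances and $\varphi$-divergences remain open. We also do not know whether Theorem 4.1 holds for all $C^1$ quasiconvex functions when $n\ge2$.
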